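\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{FROM ENERGY TO TRANSPORT: THE OPTIMAL MODULUS OF EQUIVALENCE AT EVERY PROBABILITY DISTRIBUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Energy Distance is a common substitute for the Wasserstein Distance $W_1$. Auricchio, Brigati, Giudici, and Toscani proved that a power of the former controls the latter when the average of the two distributions has a bounded second moment. In this paper, we replace this worst-case estimate with a two-sided formula. For every distribution $\rho$ on $\R^n$ with a finite first moment, every order $1\le\alpha<2$, and every $\eps>0$, we determine the largest Wasserstein Distance between two distributions whose average is $\rho$ and whose Energy Distance is at most $\eps$, up to constants that depend only on $n$ and $\alpha$. We also treat the case in which one distribution is a fixed target. For $\alpha=1$, the answer is determined by the expected lengths of the minimal spanning trees of samples of $\rho$. This yields a necessary and sufficient condition for each H\"older estimate, together with the order of its best constant.
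\end{abstract}

\textbf{keywords.} Divergence measures, Energy Distance, Fourier-based Metrics, Wasserstein Distance, Minimal spanning trees.

\section{Introduction}

Both the training of a generative model and the relaxation of a gas are monitored through a divergence between probability distributions. In either field, the divergence that is easiest to handle need not be the one in which the error is wanted. Fourier-based Metrics are well suited to the collision operator of Maxwell molecules,\cite{GTW} and their quadratic members are, up to constants, the Energy Distances $\En_\alpha$, which are evaluated on data by a double sum.\cite{SR} The Wasserstein Distance $W_1$ is harder to compute, but it controls the error on every Lipschitz observable. One therefore needs to know what a bound on $\En_\alpha$ says about $W_1$.

Auricchio, Brigati, Giudici, and Toscani addressed this question in Theorems 6 and 7 of Ref. \cite{ABGT}. They proved that two distributions on $\R^n$ with $\int|x|^2d(\mu+\nu)\le M$ satisfy\footnote{The hypothesis is printed there with $\mu-\nu$, but the proof uses $\mu+\nu$.}
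\begin{equation}\label{eq:source}
\tfrac12\En_1^2(\mu,\nu)\le W_1(\mu,\nu)\le C_{M,n}\Big(\En_1(\mu,\nu)^{\frac2{n+2}}+\En_1(\mu,\nu)^{\frac4{(n+2)^2}}\Big).
\end{equation}
Several other upper bounds are available. The exponent $1/(n+1)$ was obtained on a ball in Ref. \cite{HWAH}. Modeste and Dombry treated moment classes,\cite{MD} and their estimate, in the form given by Letrouit and M\'erigot, has the exponent $2/(4n+5)$ in the setting of \eqref{eq:source}.\cite{LM} Bounded supports are studied further in Ref. \cite{Moh}, and regular densities in Ref. \cite{VG}. The sharp inequality in the opposite direction is given in Ref. \cite{CFFM}. For the related sliced distances, the optimal exponents on a ball are now known.\cite{CFMW,Zig}

Each of these upper bounds describes the worst case over a class of distributions. In this paper, we solve the problem for each distribution separately. The hypothesis of \eqref{eq:source} concerns only the average $\rho=(\mu+\nu)/2$, so we fix $\rho$ and look for the best possible estimate. Our main result, Theorem \ref{thm:main}, states that, for $1\le\alpha<2$,
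\begin{equation}\label{eq:intro}
\sup_{\substack{\mu+\nu=2\rho\\ \En_\alpha(\mu,\nu)\le\eps}}W_1(\mu,\nu)\;\asymp\;
\inf_{Z}\Big\{\eps\sqrt{L_\alpha(Z)}+\int_{\R^n}\operatorname{dist}(x,Z)\,d\rho(x)\Big\}.
\end{equation}
Here $Z$ runs over the finite subsets of $\R^n$, and $L_\alpha(Z)$ is the least value of $\sum_e|e|^{2-\alpha}$ over the trees that span $Z$. The implied constants depend on neither $\rho$ nor $\eps$, and $\rho$ needs only a finite first moment. Hence, for any hypothesis on $\mu+\nu$, the optimal estimate is found by maximizing the right-hand side over the distributions $\rho$ that satisfy it. The formula also separates cases that moments and dimension cannot tell apart: for $\alpha=1$, it gives $\eps$ on a segment and $\eps\sqrt{\log(1/\eps)}$ on a Cantor set of dimension one.

We introduce the relevant quantities in Section \ref{sec:def}. In Section \ref{sec:comp}, we prove \eqref{eq:intro} and its counterpart for a fixed target $\nu$. In Section \ref{sec:app}, we express the result through samples of $\rho$, characterize the H\"older estimates, and return to \eqref{eq:source}.

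\section{The Divergences under Study}\label{sec:def}

In this section, we fix the notation and define the two sides of \eqref{eq:intro}. Throughout the paper, $n\ge1$, $1\le\alpha<2$, and
\[
q=2-\alpha\in(0,1].
\]
The letters $c$ and $C$ denote positive constants that depend only on $n$ and $\alpha$, and $a\asymp b$ means $cb\le a\le Cb$. Balls are closed, $d_S(x)$ is the distance from $x$ to the set $S$, and $\PP_1(\R^n)$ is the set of probability measures with a finite first moment.

\subsection{The Wasserstein Distance and the Energy Distance}

Both divergences are norms of the difference of their arguments. Let $\MM$ be the space of finite signed measures $\sigma$ with $\sigma(\R^n)=0$ and $\int|x|\,d|\sigma|<\infty$. For $\sigma\in\MM$, we set $\hat\sigma(\xi)=\int e^{-ix\cdot\xi}d\sigma(x)$ and
\[
\|\sigma\|_W=\sup_{\operatorname{Lip}(f)\le1}\int f\,d\sigma,\qquad
\|\sigma\|_E^2=c_{n,\alpha}\int_{\R^n}\frac{|\hat\sigma(\xi)|^2}{|\xi|^{n+\alpha}}\,d\xi .
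\]
By Kantorovich--Rubinstein duality, $\|\sigma\|_W$ is the least cost of transporting $\sigma^+$ to $\sigma^-$, and $W_1(\mu,\nu)=\|\mu-\nu\|_W$. The Energy Distance is $\En_\alpha(\mu,\nu)=\|\mu-\nu\|_E$, a constant multiple of the Fourier-based Metric $\mathcal F_{n+\alpha}$ of Ref. \cite{ABGT}. The constant $c_{n,\alpha}>0$ is the one for which $\|\sigma\|_E^2=-\iint|x-y|^\alpha d\sigma(x)d\sigma(y)$ whenever $|\sigma|$ has a finite moment of order $\alpha$.\cite{SR}

We have $|\hat\sigma(\xi)|\le\min\{|\sigma|(\R^n),|\xi|\,\|\sigma\|_W\}$. Splitting the integral at the radius where the two bounds agree, we get
\begin{equation}\label{eq:forward}
\|\sigma\|_E^2\le C\,|\sigma|(\R^n)^{2-\alpha}\,\|\sigma\|_W^\alpha .
\end{equation}
In particular, if $\sigma_1$ and $\sigma_2$ are positive measures of mass $a$ carried by one set of diameter $t$, then
\begin{equation}\label{eq:dipole}
\|\sigma_1-\sigma_2\|_E^2\le Ca^2t^\alpha .
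\end{equation}

\subsection{The Modulus of Equivalence}

\begin{definition}[Modulus of Equivalence]
Given $\rho\in\PP_1(\R^n)$ and $\eps>0$, we set
\[
\Omega_\rho(\eps)=\sup\big\{W_1(\mu,\nu):\ \mu,\nu\in\PP_1(\R^n),\ \mu+\nu=2\rho,\ \En_\alpha(\mu,\nu)\le\eps\big\}.
\]
\end{definition}

We call $\sigma\in\MM$ \emph{admissible} if $|\sigma|\le2\rho$. The pairs with average $\rho$ are exactly the pairs $\rho\pm\sigma/2$ with $\sigma$ admissible.

\begin{definition}[Spanning Cost]
Given a nonempty finite set $Z\subset\R^n$, we set $L_\alpha(Z)=\min_\TT\sum_{e\in\TT}|e|^{q}$, where $\TT$ runs over the trees with vertex set $Z$ and $|e|$ is the Euclidean length of the edge $e$. A single point has cost zero. We then set
\[
\Psi_\rho(\eps)=\inf_Z\Big\{\eps\sqrt{L_\alpha(Z)}+\int d_Z\,d\rho\Big\}.
\]
\end{definition}

We also need the penalized versions of these two quantities. For $\lambda>0$, they are
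\[
\Lambda_\rho(\lambda)=\sup_{\sigma\text{ admissible}}\Big\{\|\sigma\|_W-\frac{\|\sigma\|_E^2}{\lambda}\Big\},\qquad
\Phi_\rho(\lambda)=\inf_Z\Big\{\lambda L_\alpha(Z)+\int d_Z\,d\rho\Big\}.
\]
Both are nonnegative and nondecreasing in $\lambda$.

\begin{remark}
For $\alpha=1$, the functional $\Phi_\rho$ is a form of the average-distance problem of Ref. \cite{BOS}. It is known in network design as the rent-or-buy problem.\cite{GKR}
\end{remark}

\section{Comparing the Divergences}\label{sec:comp}

In this section, we prove that $\Omega_\rho\asymp\Psi_\rho$. We first show that every finite set gives an upper bound on $W_1$. We then construct, for an arbitrary $\rho$, pairs of distributions that attain the best of these bounds up to a constant.

\subsection{The Upper Bound}

We approximate a Lipschitz function by gluing affine functions, as in Whitney's extension method.\cite{Stein} Let $\Gamma\subset\R^n$ be a nonempty compact set. For $j\in\mathbb Z$, put $h_j=2^{-j}$ and let $Y_j$ be a maximal subset of $\Gamma$ whose points are at least $h_j$ apart. Fix a smooth function $\eta:\R^n\to[0,1]$ that equals $1$ on $B(0,3)$ and is supported in $B(0,4)$. We order $Y_j$ arbitrarily and set, for $x\in Y_j$,
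\[
\eta_{j,x}=\eta\Big(\frac{\cdot-x}{h_j}\Big),\qquad
\phi_{j,x}=\eta_{j,x}\prod_{y\prec x}(1-\eta_{j,y}),\qquad
\chi_j=\sum_{x\in Y_j}\phi_{j,x}=1-\prod_{x\in Y_j}(1-\eta_{j,x}).
\]
The balls $B(x,4h_j)$, $x\in Y_j$, have bounded overlap, so $|\partial^\gamma\phi_{j,x}|\le Ch_j^{-|\gamma|}$ for $|\gamma|\le n+2$. Moreover, $0\le\chi_j\le1$ and
\begin{equation}\label{eq:chi}
\chi_j=1\ \text{ on }\{d_\Gamma\le2h_j\},\qquad \chi_j=0\ \text{ on }\{d_\Gamma\ge4h_j\}.
\end{equation}
In particular, $\chi_j=1$ wherever $\chi_{j+1}\neq0$. The following standard estimate lets us sum over the scales.

\begin{lemma}\label{lem:sum}
Let $G_j\in C_c^\infty(\R^n)$, with $j$ in a finite set of integers, and let $b_{j,x}\ge0$ be such that
\[
|\partial^\gamma G_j|\le h_j^{1-|\gamma|}\sum_{x\in Y_j}b_{j,x}\mathbf 1_{B(x,4h_j)}\qquad\text{for }|\gamma|\le n+2 .
\]
Then, for every $\sigma\in\MM$,
\[
\Big|\int\sum_jG_j\,d\sigma\Big|\le C\Big(\sum_j\sum_{x\in Y_j}b_{j,x}^2h_j^q\Big)^{1/2}\|\sigma\|_E .
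\]
\end{lemma}

\begin{proof}
Put $w_j(\xi)=1+|h_j\xi|^{2n+4}$ and $G=\sum_jG_j$. Plancherel's formula and the bounded overlap give $\int w_j|\hat G_j|^2\le Ch_j^{n+2}\sum_xb_{j,x}^2$. By the Cauchy--Schwarz inequality,
\[
|\xi|^{n+\alpha}|\hat G(\xi)|^2\le\Big(\sum_j\frac{|h_j\xi|^{n+\alpha}}{w_j(\xi)}\Big)\sum_jh_j^{-n-\alpha}w_j(\xi)|\hat G_j(\xi)|^2 .
\]
The first factor is at most $C$, since $0<n+\alpha<2n+4$. Thus $\int|\xi|^{n+\alpha}|\hat G|^2\le C\sum_{j,x}b_{j,x}^2h_j^q$. We conclude by applying the Cauchy--Schwarz inequality to $\int G\,d\sigma=(2\pi)^{-n}\int\hat G\,\overline{\hat\sigma}$.
\end{proof}

When $\Gamma=Z$ is finite, we can count the points of $Y_j$. Let $\TT$ be a tree that attains $L_\alpha(Z)$. A closed walk that uses each edge twice visits all of $Y_j$. Measuring this walk in the metric $\min\{1,|x-y|/h_j\}$, we find
\begin{equation}\label{eq:count}
\#Y_j\le1+2\sum_{e\in\TT}\min\{1,|e|/h_j\}.
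\end{equation}
If $q<1$, then $\sum_{j\in\mathbb Z}h_j^q\min\{1,t/h_j\}\le Ct^q$ for every $t>0$. Hence, for every $R>0$,
\begin{equation}\label{eq:count2}
\sum_{h_j\le R}h_j^q\,\#Y_j\le C\big(R^q+L_\alpha(Z)\big)\qquad\text{if }1<\alpha<2 .
\end{equation}
For $\alpha=1$, this count loses a logarithm. We avoid the loss through one half of the travelling salesman theorem of Jones and Okikiolu, which we quote.

\begin{theorem}[Refs. \cite{Jones,Oki}]\label{thm:JO}
Let $\Sigma\subset\R^{n+1}$ be compact and connected. For $U\subset\R^{n+1}$, let $\delta(U)$ be the infimum, over all lines, of the largest distance from a point of $\Sigma\cap U$ to the line, with $\delta(U)=0$ if $\Sigma\cap U=\emptyset$. Then
\[
\sum_{Q}\frac{\delta(3Q)^2}{\operatorname{side}(Q)}\le C\,\mathcal H^1(\Sigma),
\]
where $Q$ runs over the dyadic cubes and $3Q$ is the concentric cube with three times the side.
\end{theorem}

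\begin{theorem}\label{thm:upper}
For all $\mu,\nu\in\PP_1(\R^n)$ and every nonempty finite set $Z\subset\R^n$,
\[
W_1(\mu,\nu)\le C\sqrt{L_\alpha(Z)}\;\En_\alpha(\mu,\nu)+18\int d_Z\,d(\mu+\nu).
\]
\end{theorem}

\begin{proof}
If $Z$ is a single point, the claim follows from the triangle inequality. Otherwise, since all three terms are homogeneous of degree one under dilations, we assume that $\operatorname{diam}Z=2$. Then $L:=L_\alpha(Z)\ge1$, because $t\mapsto t^q$ is sub-additive. If $\alpha>1$, we take $\Gamma=Z$. If $\alpha=1$, we take as $\Gamma$ the union of the segments of a tree that attains $L$. In both cases, $\operatorname{diam}\Gamma=2$ and $d_\Gamma\le d_Z$. Let $f$ be a $1$-Lipschitz function, normalized to vanish at a point of $Z$.

\textbf{The affine functions.} For $j\ge0$ and $x\in Y_j$, we choose an affine function $A_{j,x}$ with $A_{j,x}(x)=f(x)$ and $|\nabla A_{j,x}|\le1$. We measure the mismatch between consecutive scales by
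\[
b_{j,x}=\max_{y\in Y_{j+1}\cap B(x,6h_j)}\Big\{\frac{|A_{j,x}(y)-f(y)|}{h_j}+|\nabla A_{j,x}-\nabla A_{j+1,y}|\Big\}\le14 .
\]
We claim that the choice can be made so that
\begin{equation}\label{eq:bsum}
\sum_{j\ge0}\sum_{x\in Y_j}b_{j,x}^2h_j^q\le CL .
\end{equation}
If $\alpha>1$, constant functions suffice, by \eqref{eq:count2}.

Let $\alpha=1$. Since $\Gamma$ is connected and has diameter $2$, for each $j\ge0$ and $x\in Y_j$ there is a point $x'\in\Gamma$ with $|x'-x|=h_j$. We define
\[
A_{j,x}(u)=f(x)+\frac{f(x')-f(x)}{h_j^2}\,(x'-x)\cdot(u-x).
\]
Write $\tilde u=(u,f(u))$. The graph $\Sigma=\{\tilde u:u\in\Gamma\}$ is compact and connected, and $\mathcal H^1(\Sigma)\le\sqrt2L$. Fix $j$ and $x$, and put $h=h_j$, $A=A_{j,x}$, and $\delta=\delta(B(\tilde x,10h))$. We show that
\begin{equation}\label{eq:bdelta}
b_{j,x}\le C\delta/h .
\end{equation}
We may assume that $\delta<h/4$. Let $y\in Y_{j+1}\cap B(x,6h)$, and let $y'$ be the point used to define $A_{j+1,y}$. The points $\tilde x,\tilde x',\tilde y,\tilde y'$ lie in $B(\tilde x,10h)$, hence within $\delta$ of one line. The vector $v=\tilde x'-\tilde x$ has a component of length at least $h/2$ along that line and at most $2\delta$ across it. The vectors $\tilde y-\tilde x$ and $\tilde y'-\tilde x$ have components of length at most $10h$ along it and at most $2\delta$ across it. Subtracting suitable multiples of $v$, we see that $\tilde y$ and $\tilde y'$ lie within $42\delta$ of the line $\tilde x+\R v$.

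This line is contained in the graph of $A$, so $|A-f|\le C\delta$ at both $y$ and $y'$. In terms of the unit vector $\theta=(y'-y)/h_{j+1}$, we infer that
\[
\big|\nabla A_{j+1,y}-(\nabla A\cdot\theta)\,\theta\big|\le C\delta/h .
\]
Moreover, $y$ and $y'$ lie within $42\delta$ of the line through $x$ and $x'$, so the sine of the angle between $\theta$ and $x'-x$ is at most $C\delta/h$. As $\nabla A$ is a multiple of $x'-x$, we get $|\nabla A-(\nabla A\cdot\theta)\theta|\le C\delta/h$, and \eqref{eq:bdelta} follows.

Finally, $B(\tilde x,10h_j)\subset3Q$, where $Q$ is the dyadic cube of side $16h_j$ that contains $\tilde x$. Each cube arises from at most $C$ pairs $(j,x)$. Thus \eqref{eq:bsum} follows from \eqref{eq:bdelta} and Theorem \ref{thm:JO}.

\textbf{The gluing.} We set $F_j=\sum_{x\in Y_j}\phi_{j,x}A_{j,x}$ and
\[
G_j=F_{j+1}-\chi_{j+1}F_j=\sum_{x\in Y_j}\sum_{y\in Y_{j+1}}\phi_{j,x}\,\phi_{j+1,y}\,(A_{j+1,y}-A_{j,x}),
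\]
where the second equality uses \eqref{eq:chi}. Only pairs with $|x-y|\le6h_j$ contribute, so $G_j$ satisfies the hypothesis of Lemma \ref{lem:sum} with coefficients $Cb_{j,x}$. The lemma also applies to $F_0$ alone, with at most $C$ bounded coefficients. By \eqref{eq:bsum} and $L\ge1$, the function $F=F_0+\sum_{0\le j<J}G_j$ satisfies, for every $J\ge1$,
\begin{equation}\label{eq:Fsigma}
\Big|\int F\,d(\mu-\nu)\Big|\le C\sqrt L\;\En_\alpha(\mu,\nu).
\end{equation}
To estimate $F-f$, put $H_j=F_j-\chi_jf$. We have $|H_j|\le8h_j$ and $G_j=H_{j+1}-\chi_{j+1}H_j$, hence
\[
F-f=(\chi_0-1)f+\sum_{0\le j<J}(1-\chi_{j+1})H_j+H_J .
\]
The first term vanishes where $d_\Gamma\le2$ and is bounded by $d_\Gamma+2\le2d_\Gamma$ elsewhere. The $j$-th term of the sum vanishes unless $h_j<d_\Gamma$, so the sum is bounded by $16d_\Gamma$. Therefore $|F-f|\le18d_Z+8h_J$. We combine this with \eqref{eq:Fsigma}, let $J\to\infty$, and take the supremum over $f$.
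\end{proof}

Since $\sqrt{L}\,\En_\alpha\le\lambda L+\En_\alpha^2/\lambda$, Theorem \ref{thm:upper} implies that, for $\rho=(\mu+\nu)/2$ and every $\lambda>0$,
\begin{equation}\label{eq:penal}
W_1(\mu,\nu)\le C\Big(\frac{\En^2_\alpha(\mu,\nu)}{\lambda}+\Phi_\rho(\lambda)\Big).
\end{equation}

\subsection{The Lower Bound}

We now prove that \eqref{eq:penal} is sharp for every $\rho$. The difficulty is the constraint $|\sigma|\le2\rho$: mass can be moved only between places where $\rho$ has it, and perturbations at many scales must share the same mass.

We select centres by a greedy rule of the kind used by Mettu and Plaxton in facility location.\cite{MP} We then exchange mass with random signs, first between the centres and then between the centres and the remaining points. Minimal spanning trees were used to study transport norms in Ref. \cite{DKO}, and test functions adapted to random fluctuations are classical in optimal matching.\cite{AKT}

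\begin{theorem}\label{thm:lower}
For every $\rho\in\PP_1(\R^n)$ and every $\lambda>0$, we have $\Phi_\rho(\lambda)\le C\Lambda_\rho(\lambda)$.
\end{theorem}

\begin{proof}
\textbf{Reductions.} Given $\delta>0$, let $\pi:\R^n\to\R^n$ be a Borel map with finitely many values such that $\int|\pi(x)-x|\,d\rho\le\delta$, and put $\rho'=\pi_\#\rho$. Then $\Phi_\rho(\lambda)\le\Phi_{\rho'}(\lambda)+\delta$. If $\sigma'=g\rho'$ is admissible for $\rho'$, then $\sigma=(g\circ\pi)\rho$ is admissible for $\rho$ and $\pi_\#\sigma=\sigma'$. Thus $\|\sigma-\sigma'\|_W\le2\delta$ and, by \eqref{eq:forward}, $\|\sigma-\sigma'\|_E\le C\delta^{\alpha/2}$. Again by \eqref{eq:forward}, $\|\sigma\|_E$ is bounded in terms of $\rho$, so $\Lambda_{\rho'}(\lambda)\le\Lambda_\rho(\lambda)+o(1)$ as $\delta\to0$. We may therefore assume that $\rho$ has a finite support $K$.

If $\alpha=1$, we may also assume that $\lambda\le1$. Indeed, $|x-z|\le L_1(Z)+d_Z(x)$ for any $z\in Z$, so $\Phi_\rho$ is constant on $[1,\infty)$, while $\Lambda_\rho$ is nondecreasing.

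Write $\Lambda=\Lambda_\rho(\lambda)$. We use the following observation three times. Suppose that $S\ge0$, $C_0\ge1$, and that a random $\sigma\in\MM$ satisfies
\begin{equation}\label{eq:test}
|\sigma|\le C_0\rho,\qquad \EE\|\sigma\|_W\ge S/C_0,\qquad \EE\|\sigma\|_E^2\le C_0\lambda S .
\end{equation}
Then $\sigma/(2C_0^2)$ is admissible, and averaging in the definition of $\Lambda$ gives $S\le4C_0^3\Lambda$. Below, the $\omega_i$ are independent uniform signs. Since $\|\cdot\|_E$ is a Hilbert norm, $\EE\|\sum_i\omega_i\sigma_i\|_E^2=\sum_i\|\sigma_i\|_E^2$.

\textbf{The centres.} For $t>0$ and $x\in K$, we set
\[
m(t)=\lambda t^{1-\alpha},\qquad r(x)=\inf\{t>0:\rho(B(x,t))\ge m(t)\}<\infty .
\]
The function $m$ is continuous and nonincreasing, and $m(t)t^\alpha=\lambda t$. If $U\subset K$ has diameter at most $8\sqrt n\,t$, it is covered by $C$ balls of radius $t/32$ centred in $U$. Consequently, for such a set,
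\begin{equation}\label{eq:light}
r\ge t/16\ \text{ on }U\quad\Longrightarrow\quad\rho(U)\le Cm(t).
\end{equation}
We scan $K$ in nondecreasing order of $r$, and we keep a point $x$ if $|x-z|>16r(x)$ for every point $z$ kept before it. The resulting set $Z$ satisfies
\begin{equation}\label{eq:greedy}
|z-z'|>16\max\{r(z),r(z')\}\quad\text{for distinct }z,z'\in Z,\qquad d_Z\le16r\quad\text{on }K .
\end{equation}
Hence the balls $B_z=B(z,r(z))$, $z\in Z$, are disjoint. By the right-continuity of $t\mapsto\rho(B(z,t))$, their masses $a_z=\rho(B_z)$ satisfy
\begin{equation}\label{eq:heavy}
a_z\ge m(t)\qquad\text{for every }t>0\text{ with }t\ge r(z).
\end{equation}
We denote by $\rho_z$ the probability measure $\rho|_{B_z}/a_z$.

\textbf{Exchanges between centres.} Let $\TT$ be a spanning tree of $Z$ of least Euclidean length, rooted at any vertex. We claim that
\begin{equation}\label{eq:S1}
\lambda L_\alpha(Z)\le S_1:=\lambda\sum_{e\in\TT}|e|^q=\sum_{e\in\TT}|e|\,m(|e|)\le C\Lambda .
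\end{equation}
Only the last inequality needs a proof. Let $e^+$ and $e^-$ be the endpoints of $e$, with $e^+$ the child of $e^-$, and set
\[
\sigma=\sum_{e\in\TT}\omega_e\,m(|e|)\,(\rho_{e^+}-\rho_{e^-}),\qquad
\tau=\sum_{e\in\TT}\omega_e\,m(|e|)\,(\delta_{e^+}-\delta_{e^-}).
\]
Two edges of $\TT$ with a common vertex form an angle of at least $\pi/3$, since otherwise the longer one could be replaced by the third side of the triangle. The degrees of $\TT$ are therefore bounded by $C$, and \eqref{eq:greedy} and \eqref{eq:heavy} give $|\sigma|\le C\rho$. By \eqref{eq:dipole} and \eqref{eq:greedy},
\[
\EE\|\sigma\|_E^2\le C\sum_em(|e|)^2|e|^\alpha=C\lambda S_1,\qquad \|\sigma-\tau\|_W\le S_1/8 .
\]
For $t>0$, let $\mathcal C_t$ be the family of components left after deleting the edges longer than $t$. By the minimality of $\TT$, vertices in different components are more than $t$ apart. Any transport plan from $\tau^+$ to $\tau^-$ thus moves a mass of at least $\frac12\sum_{U\in\mathcal C_t}|\tau(U)|$ over a distance larger than $t$. Hence
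\[
\|\tau\|_W\ge\frac12\int_0^\infty\sum_{U\in\mathcal C_t}|\tau(U)|\,dt .
\]
For each deleted edge $e$, let $U_e$ be the component that contains $e^+$. These components are distinct, because $e^+$ is the vertex of $U_e$ closest to the root in $\TT$. Moreover, $\tau(U_e)$ is the sum of $\omega_em(|e|)$ and a term independent of $\omega_e$, so $\EE|\tau(U_e)|\ge m(|e|)$. Integrating in $t$, we get $\EE\|\tau\|_W\ge S_1/2$, hence $\EE\|\sigma\|_W\ge3S_1/8$. Thus \eqref{eq:test} holds, which proves \eqref{eq:S1}.

\textbf{The cells.} We turn to $\int d_Z\,d\rho$. A \emph{cell} of size $t_P=t\in2^{\mathbb Z}$ is a nonempty set of the form
\[
P=\{x\in K\cap Q:\ t\le d_Z(x)<2t\},
\]
where $Q$ is a half-open dyadic cube of side $t$. The cells partition $K\setminus Z$, and $\int_Pd_Z\,d\rho\le2t_P\rho(P)$. By \eqref{eq:light} and \eqref{eq:greedy},
\begin{equation}\label{eq:cellmass}
\rho(P)\le Cm(t_P).
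\end{equation}
We attach $P$ to a centre $z_P\in Z$ that is nearest to one of its points, so that $P\subset B(z_P,(2+\sqrt n)t_P)$. At most $C$ cells of each size are attached to one centre. Summing a geometric series, we obtain, for $z\in Z$ and $s>0$,
\begin{equation}\label{eq:geom}
\sum_{P:\ z_P=z,\ t_P\le s}t_P\,\rho(P)\le C\lambda s^q=Cs\,m(s).
\end{equation}
We call $P$ \emph{far} if $t_P\ge2r(z_P)$, and \emph{near} otherwise.

\textbf{Exchanges with far cells.} We claim that
\begin{equation}\label{eq:S2}
\sum_{P\text{ far}}t_P\,\rho(P)\le C\Lambda .
\end{equation}
A centre may not have enough mass to serve all its far cells, so we select some of them. For each $z$, we list the far cells attached to $z$ in nonincreasing order of size. We select them in this order until their total mass reaches $a_z$ or the list ends. By \eqref{eq:heavy} and \eqref{eq:cellmass}, each of these cells has mass at most $Ca_z$, so the selected mass is at most $Ca_z$.

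Suppose that some cells of the list are left out, and let $s$ be the size of the last selected one. The selected cells contribute at least $sa_z$ to the sum in \eqref{eq:S2}. By \eqref{eq:geom} and \eqref{eq:heavy}, those left out contribute at most $Cs\,m(s)\le Csa_z$. It thus suffices to bound $S_2=\sum_{P\text{ selected}}t_P\rho(P)$. We set
\[
\sigma=\sum_{P\text{ selected}}\omega_P\big(\rho|_P-\rho(P)\rho_{z_P}\big),\qquad
\psi=\sum_{P\text{ selected}}\omega_P\psi_P,\qquad \psi_P=\Big(\frac{t_P}2-d_P\Big)_+ .
\]
The selection ensures that $|\sigma|\le C\rho$. By \eqref{eq:dipole} and \eqref{eq:cellmass},
\[
\EE\|\sigma\|_E^2\le C\sum_{P\text{ selected}}\rho(P)^2t_P^\alpha\le C\lambda S_2 .
\]
If $\psi_P(u)>0$, then $t_P/2<d_Z(u)<5t_P/2$ and the cube of $P$ is within $t_P/2$ of $u$. Hence at most $C$ of the functions $\psi_P$ are nonzero at any point, and $\operatorname{Lip}(\psi)\le C$. Furthermore, $\psi_P=t_P/2$ on $P$, while $\psi_P=0$ on $B_{z_P}$, where $d_Z\le r(z_P)\le t_P/2$. By the independence of the signs,
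\[
C\,\EE\|\sigma\|_W\ge\EE\int\psi\,d\sigma=\frac{S_2}2 .
\]
Thus \eqref{eq:test} holds, which proves \eqref{eq:S2}.

\textbf{The near cells.} Suppose first that $\#Z\ge2$. Every centre $z$ is an endpoint of an edge of $\TT$ longer than $r(z)$. By \eqref{eq:geom},
\[
\sum_{P\text{ near}}t_P\,\rho(P)\le C\lambda\sum_{z\in Z}r(z)^q\le CS_1 .
\]
Together with \eqref{eq:S1} and \eqref{eq:S2}, this gives $\lambda L_\alpha(Z)+\int d_Z\,d\rho\le C\Lambda$, as required.

Suppose now that $Z=\{z\}$, and put $s=r(z)=\min_Kr$. If $s=0$, every cell is far and \eqref{eq:S2} suffices. Otherwise, let $B=B(z,4s)$, so that $0<\rho(B)\le Cm(s)$ by \eqref{eq:light}. Let $y\in B$ be the barycentre of $\rho|_B$, and put
\[
S_3=\int_B|x-y|\,d\rho\le8s\,\rho(B).
\]
Every $x\in K\setminus B$ belongs to a far cell and satisfies $|x-y|\le2|x-z|$. Using the set $\{y\}$ in the definition of $\Phi_\rho$, we get $\Phi_\rho(\lambda)\le S_3+C\Lambda$.

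Choose a coordinate $i$ with $\int_B|x_i-y_i|\,d\rho\ge S_3/n$. Let $g(x)=\operatorname{sign}(x_i-y_i)$, let $\bar g$ be its $\rho$-average over $B$, and set $\sigma=(g-\bar g)\rho|_B$. Then $|\sigma|\le2\rho|_B$, which gives $\|\sigma\|_W\le2S_3$. Testing with $x_i-y_i$ gives $\|\sigma\|_W\ge S_3/n$. By \eqref{eq:forward},
\[
\|\sigma\|_E^2\le C\rho(B)^{2-\alpha}S_3^\alpha\le C\rho(B)\,s^{\alpha-1}S_3\le C\lambda S_3 .
\]
Thus \eqref{eq:test} holds once more, so $S_3\le C\Lambda$.
\end{proof}

\subsection{The Two-sided Formula}

The two bounds combine into our main result.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $1\le\alpha<2$. There are constants $c,C>0$, depending only on $n$ and $\alpha$, such that, for every $\rho\in\PP_1(\R^n)$ and every $\eps>0$,
\[
c\,\Psi_\rho(\eps)\le\Omega_\rho(\eps)\le C\,\Psi_\rho(\eps).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. If $\rho$ is a Dirac mass, all terms vanish. Otherwise, a nonzero admissible measure exists, so $\Omega=\Omega_\rho(\eps)$ is positive. It is also finite, being at most $2\int|x|\,d\rho$. An admissible $\sigma$ remains admissible when multiplied by a number in $[0,1]$, hence
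\[
\|\sigma\|_W\le\Omega\max\Big\{1,\frac{\|\sigma\|_E}\eps\Big\}\le\Omega+\frac{\Omega}{\eps^2}\|\sigma\|_E^2 .
\]
This means that $\Lambda_\rho(\eps^2/\Omega)\le\Omega$. By Theorem \ref{thm:lower},
\begin{equation}\label{eq:lambda}
\Phi_\rho(\lambda)\le C\,\Omega\qquad\text{for }\lambda=\eps^2/\Omega .
\end{equation}
For this $\lambda$ and every $L\ge0$, we have $\eps\sqrt L\le\Omega+\lambda L$. Therefore $\Psi_\rho(\eps)\le\Omega+\Phi_\rho(\lambda)\le C\Omega$.
\end{proof}

\begin{remark}
The formula is false for $0<\alpha<1$. In that range, finer and finer grids on a segment have a spanning cost that tends to zero, so $\Psi_\rho=0$ for the uniform distribution on the segment. We leave open the correct formula for these orders. We also do not determine the optimal dependence of the constants on $n$.
\end{remark}

\subsection{The Case of a Fixed Target}

In many problems, $\nu$ is a given equilibrium or data distribution, and only a moment bound is known for $\mu$. The same functional, evaluated at $\nu$, governs this case, with one more term for the tail of $\mu$.

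\begin{theorem}\label{thm:target}
Let $1<\alpha<2$, let $\nu$ be a probability measure with $\int|x|^2d\nu\le1$, and let $0<\eps\le1$. Then
\[
\sup\Big\{W_1(\mu,\nu):\ \int|x|^2d\mu\le2,\ \En_\alpha(\mu,\nu)\le\eps\Big\}\asymp\Psi_\nu(\eps)+\eps^{\frac2{4-\alpha}} .
\]
For $\alpha=1$, the lower bound still holds, and the upper bound holds with an additional factor $\sqrt{1+\log(1/\eps)}$.
\end{theorem}

\begin{proof}
Put $R=\eps^{-2/(4-\alpha)}\ge1$, so that $\eps\le\eps R^{q/2}=1/R$.

If $\sigma$ is admissible for $\nu$, then $\mu=\nu+\sigma/2\le2\nu$ satisfies the moment bound. By Theorem \ref{thm:main}, the supremum is at least $\Omega_\nu(\eps)/2\ge c\Psi_\nu(\eps)$. Next, take $\mu=(1-a)\nu+a\delta_y$ with $|y|=2R$ and $a=cR^{-2}$. We have $aR\le W_1(\mu,\nu)\le3aR$, and \eqref{eq:forward} gives $\En_\alpha(\mu,\nu)\le CaR^{\alpha/2}$. For small $c$, both constraints are met, so the supremum is at least $c/R$.

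For the upper bound with $\alpha>1$, we show that every finite $Z$ satisfies
\begin{equation}\label{eq:targ}
W_1(\mu,\nu)\le C\Big(\eps\sqrt{L_\alpha(Z)}+\int d_Z\,d\nu+\frac1R\Big).
\end{equation}
Since $W_1(\mu,\nu)\le3$, we may assume that $\int d_Z\,d\nu\le1$. Then $d_Z(0)\le2$, and thus $\int d_Z^2\,d\mu\le12$. We build the functions $\chi_j$ from $\Gamma=Z$ and set
\[
D=\sum_{\eps\le h_j\le R}h_j(1-\chi_j).
\]
By \eqref{eq:chi}, $0\le D\le d_Z$. At a point where $t=\min\{d_Z/5,R\}$ is at least $2\eps$, the term with $t/2<h_j\le t$ gives $D\ge t/2$. Hence $t\le2D+2\eps$ everywhere, and so
\[
d_Z\le10D+10\eps+d_Z^2/R .
\]
Lemma \ref{lem:sum} with $G_j=h_j\chi_j$, together with \eqref{eq:count2}, yields
\[
\Big|\int D\,d(\mu-\nu)\Big|\le C\eps\Big(\sum_{\eps\le h_j\le R}h_j^q\,\#Y_j\Big)^{1/2}\le C\eps\big(R^q+L_\alpha(Z)\big)^{1/2}.
\]
Therefore $\int d_Z\,d\mu$ is bounded by the right-hand side of \eqref{eq:targ}, and Theorem \ref{thm:upper} gives \eqref{eq:targ}. For $\alpha=1$, we argue in the same way and use \eqref{eq:count} to bound the last sum by $CR+CL_1(Z)(1+\log(1/\eps))$.
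\end{proof}

\section{Applications}\label{sec:app}

In this section, we take $\alpha=1$, as in \eqref{eq:source}.

\subsection{The Modulus through Samples}

Let $X_1,X_2,\dots$ be independent samples of $\rho\in\PP_1(\R^n)$. For $N\ge2$, we denote by
\[
T_N=\EE\,L_1(\{X_1,\dots,X_N\})
\]
the expected length of the minimal spanning tree of the first $N$ samples. Random sampling is known to solve the rent-or-buy problem up to a constant,\cite{GKR} and \eqref{eq:sample} below is a version of that fact. In combination with Theorem \ref{thm:main}, it shows that the sequence $(T_N)$ determines the modulus.

\begin{theorem}\label{thm:sample}
Let $\rho\in\PP_1(\R^n)$ be different from a Dirac mass. Then, for every $\eps>0$,
\begin{equation}\label{eq:modsample}
\Omega_\rho(\eps)\asymp\min\Big\{T_2,\ \inf_{N\ge2}\Big(\eps\sqrt{T_N}+\frac{T_N}N\Big)\Big\}.
\end{equation}
Moreover, for every real $\kappa\ge1$,
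\begin{equation}\label{eq:holder}
\sup_{\substack{\mu+\nu=2\rho\\ \mu\ne\nu}}\frac{W_1(\mu,\nu)}{\En_1(\mu,\nu)^{\frac2{\kappa+1}}}\asymp\Big(\sup_{N\ge2}\frac{T_N}{N^{1-1/\kappa}}\Big)^{\frac\kappa{\kappa+1}},
\end{equation}
where one side is finite if and only if the other is. The constants depend only on $n$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:sample}
\frac{T_N}{2N}\le\Phi_\rho\Big(\frac1N\Big)\le\frac{3T_N}N .
\end{equation}
Given $Z$, we take its minimal spanning tree and join each $X_i$ to a nearest point of $Z$. Walking around the resulting tree and skipping the points of $Z$, we get $T_N\le2L_1(Z)+2N\int d_Z\,d\rho$. This is the first inequality. For the second, take $Z=\{X_1,\dots,X_N\}$. The distances $\min_{k\neq i}|X_i-X_k|$, $i=1,\dots,N$, add up to at most $2L_1(Z)$. By exchangeability,
\[
\EE\int d_Z\,d\rho\le\EE\min_{k<N}|X_N-X_k|\le\frac{2T_N}N ,
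\]
which proves \eqref{eq:sample}.

The same random set gives $\Psi_\rho(\eps)\le\eps\sqrt{T_N}+2T_N/N$. The choice $Z=\{X_1\}$ shows that $\Psi_\rho$ and $\Phi_\rho$ are at most $T_2$. This proves the upper bound in \eqref{eq:modsample}. For the lower bound, let $\Omega$ and $\lambda$ be as in \eqref{eq:lambda}. If $\lambda\ge1/2$, then $T_2\le4\Phi_\rho(\lambda)\le C\Omega$. Otherwise, $N=\lceil1/\lambda\rceil$ satisfies $1\le N\lambda\le2$, so
\[
\frac{T_N}N\le2\Phi_\rho(\lambda)\le C\Omega,\qquad \eps^2T_N=\Omega\lambda T_N\le C\Omega^2 .
\]

Lastly, let $b$ be the left-hand side of \eqref{eq:holder}, and let $a=\sup_NT_NN^{1/\kappa-1}$. Suppose that $a<\infty$. We use \eqref{eq:sample} with $N=\lfloor1/\lambda\rfloor$ when $\lambda\le1/2$, and $\Phi_\rho\le T_2$ otherwise, to get $\Phi_\rho(\lambda)\le6a\lambda^{1/\kappa}$ for all $\lambda>0$. The choice $\lambda=(\En_1^2(\mu,\nu)/a)^{\kappa/(\kappa+1)}$ in \eqref{eq:penal} gives $b\le Ca^{\kappa/(\kappa+1)}$. Conversely, if $b<\infty$, then
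\[
\Lambda_\rho(\lambda)\le\sup_{t\ge0}\Big(b\,t^{\frac1{\kappa+1}}-\frac t\lambda\Big)\le b^{\frac{\kappa+1}\kappa}\lambda^{\frac1\kappa}.
\]
By Theorem \ref{thm:lower} and \eqref{eq:sample}, we obtain $a\le Cb^{(\kappa+1)/\kappa}$.
\end{proof}

\begin{remark}
For the uniform distribution on a unit segment, $1/3\le T_N\le1$, so $\Omega_\rho(\eps)\asymp\eps$ for $\eps\le1/2$.

Consider instead the four-corner Cantor set. Its $k$-th generation consists of $4^k$ squares of side $4^{-k}$ that are more than $4^{-k}$ apart, and we let $\rho$ give equal masses to these squares. By Kruskal's algorithm, the length of a minimal spanning tree is $\int_0^\infty(k_t-1)\,dt$, where $k_t$ is the number of components obtained by joining the points at distance at most $t$. For $N$ samples, $k_t-1\le C\min\{N,1/t\}$, and $k_t=1$ for $t\ge\sqrt2$. If $4\le4^k\le N$, the samples occupy on average at least half of the squares of generation $k$, so $\EE(k_t-1)\ge4^{k-1}$ for $t\le4^{-k}$. Thus $T_N\asymp\log N$, and \eqref{eq:modsample} gives
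\[
\Omega_\rho(\eps)\asymp\eps\sqrt{\log(1/\eps)}\qquad\text{for }\eps\le1/2 .
\]
Both distributions give a mass of order $t$ to every ball of radius $t\le1$ centred on their support. Hence the orders of magnitude of these masses do not determine the modulus.
\end{remark}

\subsection{Bounded Second Moments}

To conclude, we derive from \eqref{eq:penal} a stronger form of \eqref{eq:source}. By a dilation, it is enough to consider $M=2$. In this case $W_1\le2$, so only small values of $\En_1$ matter. On a ball, the exponent $2/(n+1)$ below also follows from the usual smoothing argument, and we include the statement to make the comparison with \eqref{eq:source} explicit.

\begin{theorem}
If $\int|x|^2d(\mu+\nu)\le2$ and $0<\eps=\En_1(\mu,\nu)\le1/4$, then
\[
W_1(\mu,\nu)\le C\begin{cases}\eps^{2/3}&\text{if }n=1,\\ \eps^{2/3}\big(\log(1/\eps)\big)^{1/3}&\text{if }n=2,\\ \eps^{2/(n+1)}&\text{if }n\ge3.\end{cases}
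\]
\end{theorem}

\begin{proof}
Let $\rho=(\mu+\nu)/2$, $p_0=\rho(B(0,1))$, and $p_k=\rho(\{2^{k-1}<|x|\le2^k\})$ for $k\ge1$. Then $\sum_k4^kp_k\le5$. Fix $\lambda\le1/2$. For each $k$ with $p_k\ge\lambda$, put $M_k=\lceil(p_k/\lambda)^{1/n}\rceil$ and consider the grid $2^kM_k^{-1}\mathbb Z^n\cap[-2^k,2^k]^n$. It contains the origin and has a spanning tree of length at most $C2^kM_k^{n-1}$. Taking as $Z$ the union of these grids and the origin, we find
\[
\Phi_\rho(\lambda)\le C\lambda^{1/n}\sum_{p_k\ge\lambda}2^kp_k^{1-1/n}+\sum_{p_k<\lambda}2^kp_k .
\]
The last sum is at most $\sum_k\min\{2^k\lambda,5\cdot2^{-k}\}\le C\sqrt\lambda$. The first sum involves only indices with $4^k\le5/\lambda$. It is thus at most $C\lambda^{-1/2}$ if $n=1$. If $n=2$, it is at most $C\sqrt{\log(1/\lambda)}$, by the Cauchy--Schwarz inequality. If $n\ge3$, it is at most $C\sum_k2^{-k(1-2/n)}\le C$. We conclude by applying \eqref{eq:penal} with $\lambda=\eps^{4/3}$, $\lambda=\eps^{4/3}(\log(1/\eps))^{-1/3}$, and $\lambda=\eps^{2n/(n+1)}$, respectively.
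\end{proof}

\begin{remark}
For the uniform distribution on a unit cube, the expected distance from a sample to its nearest neighbour is at least $cN^{-1/n}$, so $T_N\ge cN^{1-1/n}$. By \eqref{eq:holder}, no exponent larger than $2/(n+1)$ is possible when $n\ge2$. For a particular $\rho$, the same formula tells exactly which larger exponents in $(0,1]$ hold.
\end{remark}

\end{document}
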